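# Maximum Likelihood for Isotonic Survival Regression: Exact Limit, Miscalibration and a √n Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

To calibrate a survival model without changing its ranking, one refits survival curves that are stochastically ordered in the risk score. Isotonic Survival Regression does this by least squares and needs a consistent model for the event time or the censoring time. Maximum likelihood over the same curves needs neither, and it is the classical estimator when the score takes few values. We determine what it does for a continuous score. It converges to the solution of an explicit variational problem, in which the event density is replaced by the geometric mean of the slopes in time and in risk. This limit is wrong for every regular distribution, and the calibration error stays bounded away from zero at every horizon. For Gaussian data we find the limit in closed form. Finally, binning the score into $k\to\infty$ strata gives a consistent estimator if and only if $k=o(\sqrt n)$. The results extend to $d$ scores, with threshold $n^{1/(d+1)}$.

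## 1 Introduction

Survival models built on images, text or genomic data often rank patients well while reporting unreliable probabilities. One remedy keeps the learned risk score and refits the curves on held-out data, asking only that survival decrease with time and with risk. Jain, Zhang and Bates [1] call such curves *valid* and fit them by least squares on doubly robust pseudo-outcomes. Their estimator, DR-ISR, is asymptotically calibrated provided the initial event model or the initial censoring model is consistent. That is the very property in doubt when one sets out to calibrate, and they leave open how the two models should be calibrated together.

The likelihood appears to settle both points. Under conditionally independent censoring it factors into an event part and a censoring part, so each can be maximized over valid curves with no knowledge of the other. No initial probabilities and no tuning parameters are involved. For a constant score this gives the Kaplan–Meier estimator. For a score with finitely many values it gives the classical estimator of stochastically ordered survival curves [2, 3, 4], whose two-sample asymptotics are known [5]. A learned score is continuous, however, and we know of no result that describes the estimator in that case.

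**Our contributions.** We show that the likelihood approach fails, identify how it fails, and determine exactly when binning repairs it.

1. We find the limit of the estimator under general covariate-dependent censoring (Theorem 1).
2. We prove that it is inconsistent and miscalibrated for every regular distribution, even when the ranking is correct (Theorem 2).
3. We compute the limit for Gaussian data (Theorem 3).
4. We prove that $k=o(\sqrt n)$ strata are necessary and sufficient for consistency, for each regular distribution separately (Theorem 4).

## 2 Preliminaries

**Survival data.** Let $X$ be the covariates, $T$ the event time and $C$ the censoring time. We observe $Y=\min(T,C)$ and $\delta=\mathbf 1[T\le C]$. The score $R=r(X)\in[0,1]^d$ comes from a fixed map, learned on separate data. The setting of [1] is $d=1$. Time is scaled so that follow-up ends at $1$, that is, $C\le1$. We write
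$$D=d+1,\qquad Q=[0,1]^D,\qquad z=(r,t),\qquad Z=(R,Y).$$
The calibration sample consists of $n$ independent copies of $(Z,\delta)$. The points $Z_i$ with $\delta_i=1$ are called *events*, and $n_1$ is their number.

**Valid curves.** We work with $F=1-S$, where $S$ is the survival function. Let $\mathcal F$ be the set of functions $F:Q\to[0,1]$ that are nondecreasing in every coordinate and right-continuous in $t$. Put $\Delta F(r,t)=F(r,t)-F(r,t-)$, with $F(r,0-)=0$. The target is $F_0(r,t)=\mathbb P(T\le t\mid R=r)$.

**Calibration.** The threshold calibration error of a fixed forecast $F$ at horizon $t$ is
$$\mathrm{CE}_t(F)=\mathbb E\,\big|\,\mathbb P\big(T\le t\mid F(R,t)\big)-F(R,t)\big|.$$

**Chains.** A *chain* is a sequence of points $z^1,\dots,z^l$ with componentwise nondecreasing scores and strictly increasing times. Telescoping shows that every $F\in\mathcal F$ satisfies
$$\sum_{i=1}^l\Delta F(z^i)\le F(z^l)-F(r^1,t^1-).\tag{1}$$
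Conversely, suppose that finitely many points with distinct times carry weights $p_i\ge0$. Their *last-passage function* $F_p(z)$ is the largest total weight of a chain whose points are all $\le z$. It is nondecreasing and right-continuous, and its jump at the $i$-th point is at least $p_i$.

## 3 Maximum likelihood for valid survival curves

### 3.1 The unbinned estimator

The event part of the nonparametric log-likelihood is
$$\ell_n(F)=\sum_{i:\delta_i=1}\log\Delta F(Z_i)+\sum_{i:\delta_i=0}\log\{1-F(Z_i)\}.$$
Let $\widehat F_n$ be any maximizer over $\mathcal F$. By (1), replacing $F$ with the last-passage function of its jumps at the events does not lower $\ell_n$. The problem is therefore a finite concave program over weights whose sum along every chain is at most $1$, and a maximizer exists.

**Where the bias comes from.** The following heuristic explains the results; the proofs do not rely on it. Suppose events have density $\rho$, and consider a small box with sides $h/\partial_jF$. Across it $F$ rises by about $h$. The box contains $N\approx n\rho h^D/\prod_j\partial_jF$ events, and its longest chains have about $N^{1/D}$ points. By (1), a typical jump can be no larger than about
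$$\frac{h}{N^{1/D}}=\Big(\frac{\partial_1F\cdots\partial_DF}{n\rho}\Big)^{1/D}.$$
So the likelihood rewards steepness in the score exactly as much as it rewards density in time.

### 3.2 The binned estimator

Divide $[0,1]^d$ into $k^d$ equal half-open cubes, called *strata*. Let $\mathcal F_k\subset\mathcal F$ consist of the functions that are constant in $r$ on each stratum, and let $\widehat F_{n,k}$ be any maximizer of $\ell_n$ over $\mathcal F_k$. For $d=1$ this is the $k$-sample estimator of [4]. We write $\mathcal F_\infty=\mathcal F$ and $\widehat F_{n,\infty}=\widehat F_n$.

## 4 Theoretical Results

The two structural assumptions are those of [1].

- **A1.** $T$ and $C$ are independent given $X$.
- **A2.** If $r(x)\le r(x')$, then $\mathbb P(T>t\mid X=x)\ge\mathbb P(T>t\mid X=x')$ for all $t$.

Together they imply that $T$ and $C$ are independent given $R$ and that $F_0$ has a version in $\mathcal F$. Only Theorem 4 uses them. We also need regularity conditions.

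- **S1.** On $\{\delta=1\}$, $Z$ has a continuous subdensity $\rho\not\equiv0$ on $Q$. On $\{\delta=0\}$, its law $\nu$ is the sum of a measure with bounded density on $Q$ and a measure with bounded density on the face $\{t=1\}$.
- **S2.** $\rho>0$ on $Q$.
- **S3.** $F_0$ is continuously differentiable on $Q$.

For $F\in\mathcal F$, let $\partial_jF$ be its almost-everywhere partial derivatives, with $\partial_D=\partial_t$. Let $F^-(z)=\sup\{F(z'):z'_j<z_j\text{ for all }j\}$, with $\sup\emptyset=0$. The usual population log-likelihood is
$$J_0(F)=\int\rho\log\partial_tF+\int\log(1-F^-)\,d\nu .$$
The estimator maximizes a different functional in the limit:
$$J(F)=\frac1D\sum_{j=1}^D\int\rho\log\partial_jF+\int\log(1-F^-)\,d\nu .$$

**Theorem 1 (Variational Limit).** *Assume S1, and let $k=\infty$ or $k/n^{1/D}\to\infty$. Then $J$ attains a finite maximum on $\mathcal F$, and the $L^1(Q)$ distance from $\widehat F_{n,k}$ to the set $\mathcal F^*$ of maximizers tends to $0$ in probability. If $\nu$ has a positive density on $Q$, the maximizer is unique up to null sets. Moreover,*
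$$\frac1n\ell_n(\widehat F_{n,k})+\frac{n_1}{nD}\log n\ \xrightarrow{p}\ \max J+c_D\int\rho-\frac1D\int\rho\log\rho ,$$
*where $c_D$ is a finite constant depending only on $D$, and $c_2=\frac12\log2$.*

The next result shows that the discrepancy between $J$ and $J_0$ is never harmless.

**Theorem 2 (Miscalibration at Every Horizon).** *Assume S1 and S2, and let $k$ be as in Theorem 1.*

*(a) For each $\varepsilon\in(0,\frac12)$ there is $\alpha>0$ such that every $\bar F\in\mathcal F^*$ satisfies*
$$\bar F(z)\le(2r_1)^\alpha,\qquad 1-\bar F(z)\le\{2(1-r_1)\}^\alpha$$
*whenever the coordinates of $z$ other than $r_1$ lie in $[\varepsilon,1-\varepsilon]$.*

*(b) For each $t\in(0,1)$ there is $\gamma_t>0$ such that, with probability tending to one,*
$$\mathrm{CE}_t(\widehat F_{n,k})\ge\gamma_t\qquad\text{and}\qquad\|\widehat F_{n,k}-F_0\|_1\ge\gamma_t .$$

In the limit, the lowest-risk patients are forecast to survive with certainty and the highest-risk patients to fail at once. This happens even if the score is pure noise.

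The unbinned estimator is equivariant under increasing changes of each coordinate, so Theorem 1 also covers some unbounded models. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 3 (Gaussian Limit).** *Suppose there is no censoring and that, after a continuous strictly increasing change of each coordinate, $(R,T)$ becomes $U\sim N(0,\Sigma)$ with $\Sigma$ positive definite. In these coordinates, locally uniformly in $u$,*
$$\widehat F_n(u)\xrightarrow{p}\Phi(a^\top u),$$
*where $a$ is the unique positive vector with $a_j(\Sigma a)_j=1/D$ for all $j$.*

Finally, we determine how much binning removes the bias.

**Theorem 4 (Sharp Binning Threshold).** *Assume A1–A2 and S1–S3, and let $k=k_n\to\infty$. Then $\|\widehat F_{n,k}-F_0\|_1\to0$ in probability if and only if $k/n^{1/D}\to0$. In that case the convergence is uniform on compact subsets of the interior of $Q$.*

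Intuitively, a stratum's curve has jumps of order $k^d/n$, while neighboring curves are of order $1/k$ apart. Consistency holds exactly when the jumps are negligible relative to the gaps.

## 5 Related Work

**Estimation under stochastic order.** The likelihood estimator for a fixed number of groups goes back to [2, 3, 4], with limit theory in [5]. Alternatives for finitely many groups appear in [6, 7]. For continuous covariates, existing consistent methods use other principles: least squares without censoring [8, 9], pseudo-outcomes [1], and the recent S-IDR [10], which modifies pooled Kaplan–Meier estimators. Likelihood estimation has also been proposed under the likelihood ratio order [11]. Under the hazard rate order it can be inconsistent already for one sample [12]. The failure found here is different, since it arises only as the number of groups grows.

| Estimator ($d=1$) | Needs a consistent initial model | Consistent under stochastic order |
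|---|---|---|
| DR-ISR [1] | yes | yes |
| S-IDR [10] | no | yes |
| Likelihood, unbinned | no | **never** (Theorem 2) |
| Likelihood, $k\to\infty$ strata | no | **iff $k=o(\sqrt n)$** (Theorem 4) |

**Random orders and graph entropy.** Longest chains among random points have a classical continuum theory [13, 14], and the product of partial derivatives appears in the Hamilton–Jacobi equation of [15]. In that work the weights are fixed, whereas here they are optimized. Without censoring, $-\max\ell_n/n$ is the entropy of a comparability graph [16, 17], so Theorem 1 also gives the asymptotics of this entropy for random $D$-dimensional orders. A limit for random interval orders is obtained in [18].

**Borrowed techniques.** We use Wald's compactness argument [19] and the blow-up method from the calculus of variations [20]. The inequality behind Theorem 3 resembles Rioul's proof of the entropy power inequality [21]. The equation for $a$ is the equal risk contribution equation of portfolio theory [22].

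## 6 Examples

Let $R$ and $E$ be independent standard normal variables, and let $\log T=-\beta R+\sqrt{1-\beta^2}\,E$ with $0\le\beta<1$. There is no censoring, and A2 holds. By Theorem 3, the truth and the limit are
$$F_0(r,t)=\Phi\Big(\frac{\log t+\beta r}{\sqrt{1-\beta^2}}\Big),\qquad \bar F(r,t)=\Phi\Big(\frac{\log t+r}{\sqrt{2-2\beta}}\Big).$$
The limit predicts a median log time of $-r$ whatever the value of $\beta$. It ignores regression to the mean entirely.

Since $\mathbb E|\Phi(xR)-\frac12|=\arctan(x)/\pi$ for $x\ge0$, its calibration error at the median time $t=1$ is
$$\frac1\pi\Big\{\arctan\frac1{\sqrt{2-2\beta}}-\arcsin\beta\Big\}.$$
The table evaluates these formulas. The last two columns give the probability of an event by $t=1$ for a patient at the 10th risk percentile.

| $\beta$ | C-index | $\mathrm{CE}_1(\bar F)$ | True probability | Limiting forecast |
|---|---|---|---|---|
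| 0 | 0.50 | 0.196 | 0.50 | 0.18 |
| 0.5 | 0.67 | 0.083 | 0.23 | 0.10 |
| 0.8 | 0.80 | 0.025 | 0.04 | 0.02 |

The middle row has a C-index close to those of the clinical models in [1].

## 7 Discussion

Maximizing the joint likelihood over valid curves is the most direct way to calibrate the event and censoring models together, and for continuous scores it does not work. This supports the use of least squares in [1]. The binned estimator remains useful. Theorem 4 applies equally with the roles of $T$ and $C$ exchanged, under the corresponding assumptions. It therefore provides a consistent first stage for DR-ISR when either score orders its own outcome correctly.

**Limitations.** The results are asymptotic and give no rates. When $k$ is of exact order $n^{1/D}$, we prove inconsistency but do not identify the limit. Event times are assumed continuous, and $c_D$ is not evaluated for $D\ge3$.

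---

# Supplementary Material

## A Proofs

We write "whp" for "with probability tending to one", using outer probabilities where needed. Let $b_0=\min\rho$ and $b=\max\rho$, and let $b_1$ bound the density of $R$. The *rounded* version of a point has its score moved to the lower corner of its stratum. For $k=\infty$, rounding does nothing. The last-passage function of rounded points is constant in $r$ on each stratum.

We use five standard facts.

- **Compactness and differentiability.** $\mathcal F$ is compact in $L^1(Q)$, by Helly selection. Every $F\in\mathcal F$ is Fréchet differentiable almost everywhere [23], and $\int\partial_jF\le1$. Applying almost-everywhere continuity to $F$ and to $r\mapsto F(r,1-)$ shows that $F^-(r,t)=F(r,t-)$ holds $\nu$-a.e.
- **Sandwiching.** $F(z)$ lies between the averages of $F$ over small cubes just below and just above $z$. In particular, $L^1$ convergence in $\mathcal F$ to a continuous limit is locally uniform in the interior.
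- **Vitali covering** [24]. Suppose every point of a measurable set $E\subset Q$ is the center of arbitrarily small closed boxes from a given family, with a shape depending only on the point. Then finitely many disjoint boxes from the family cover $E$ up to a set of arbitrarily small measure.
- **Poisson coupling.** If $\rho'\le(1-h)\rho$ with $h>0$, then whp the events contain a Poisson process of intensity $n\rho'$. To construct it, thin the events among the first $\mathrm{Poisson}((1-h)n)$ observations.
- **Poincaré inequality** [25]. A square-integrable functional $W$ of a unit-rate Poisson process $\Pi$ satisfies $\operatorname{Var}W\le\mathbb E\int\{W(\Pi\cup\{x\})-W(\Pi)\}^2dx$.

Let $\mathcal H$ be the set of smooth functions $H$ on $Q$ with $0\le H<1$ and all $\partial_jH>0$.

**Lemma 1 (Smoothing).** *$\sup_{\mathcal H}J=\sup_{\mathcal F}J$, and the same holds for $J_0$.*

*Proof.* Extend $F$ by $0$ to points with a negative coordinate, and by $F(z\wedge1)$ elsewhere. Let
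$$F^h(z)=\int F(z-hu)\,\phi(u)\,du,$$
where $\phi$ is a smooth probability density supported in $(0,1)^D$. Then $F^h\le F^-$ and $F^h\to F^-$ pointwise on $Q$ as $h\to0$. Fatou's lemma for difference quotients gives $\partial_jF^h(z)\ge\int\partial_jF(z-hu)\phi(u)\,du$. The right side tends to $\partial_jF(z)$ almost everywhere.

The function $H=(1-\eta)F^h+\eta\sum_jz_j/(2D)$ belongs to $\mathcal H$. It satisfies $\partial_jH\ge\eta/(2D)$ and $1-H\ge(1-\eta)(1-F^-)$. By Fatou's lemma, $\liminf_{h\to0}J(H)\ge J(F)+\log(1-\eta)$, and likewise for $J_0$. Let $\eta\to0$. ∎

**Lemma 2 (Small Sets of Events).** *Let $n^{1/D}\le k\le\infty$. There is a constant $K$ such that whp the following holds for some $F^\flat\in\mathcal F_k$ with $F^\flat\le\frac12$. For every $\theta\in(0,1]$, every set $\mathcal A$ of at most $\theta n$ events and every $F\in\mathcal F$,*
$$\sum_{\mathcal A}\log^+\{n^{1/D}\Delta F(Z_i)\}\le K\sqrt\theta\,n,\qquad\sum_{\mathcal A}\log\{n^{1/D}\Delta F^\flat(Z_i)\}\ge-K\sqrt\theta\,n .$$

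*Proof.* Let $M=\lceil n^{1/D}\rceil$, divide $Q$ into $M^D$ equal cubes $q$, and let $N_q$ count the events in $q$. A given observation is an event in $q$ with probability at most $b/n$. Counting pairs shows that $\sum_qN_q^2$ has mean and variance $O(n)$, so it is at most a constant times $n$ whp. The same is true for the counts $\tilde N_q$ of rounded events, for which the probability is at most $2^db/n$.

Let $o_q$ be the increment of $F$ from the lower to the upper corner of $q$. The cubes form at most $DM^{D-1}$ diagonals, and telescoping along them gives $\sum_qo_q\le DM^{D-1}$. An event in $q$ has $\Delta F(Z_i)\le o_q$. Hence
$$\sum_{\text{events}}\{M\Delta F(Z_i)\}^{1/2}\le\Big(\sum_qN_q^2\Big)^{1/2}\Big(M\sum_qo_q\Big)^{1/2}=O(n).\tag{2}$$
The first claim follows from $\log^+x\le4x^{1/4}$ and Cauchy–Schwarz.

For the second, give each rounded event in $q$ the weight $1/(2DM\tilde N_q)$, and let $F^\flat$ be the last-passage function. A chain meets at most $DM$ cubes, so $F^\flat\le\frac12$. For such an event,
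$$\log\{n^{1/D}\Delta F^\flat(Z_i)\}\ge-\log(4D\tilde N_q)\ge-(4D\tilde N_q)^{1/2}.$$
Sum over $\mathcal A$ and apply Cauchy–Schwarz. ∎

We now define the local problem that produces $c_D$. For a unit-rate Poisson process $\Pi$ on $[0,L]^D$ and $\varepsilon\in(0,1]$, let $W(L,\varepsilon)$ be the maximum of $\sum_{z\in\Pi}\log p_z$ over positive weights such that
$$\sum_{i=1}^lp_{z^i}\le\|z^l-z^1\|_1+\varepsilon L\qquad\text{for every chain }z^1,\dots,z^l\text{ in }\Pi.\tag{3}$$
We call $\|z^l-z^1\|_1$ the *span* of the chain.

**Lemma 3 (Cell Problem).** *For fixed $\varepsilon$, $\operatorname{Var}W(L,\varepsilon)=O(L^D\log^2L)$ as $L\to\infty$. The function*
$$c(\varepsilon)=\limsup_{L\to\infty}L^{-D}\,\mathbb EW(L,\varepsilon)$$
*is nondecreasing and bounded on $(0,1]$.*

*Proof.* Add one point to a configuration of $N$ points. Its weight is at most $\varepsilon L$, so $W$ increases by at most $\log(\varepsilon L)$. Conversely, (3) is preserved if we multiply the old weights by $N/(N+1)$ and give the new point weight $\varepsilon L/(N+1)$. Thus $W$ changes by at most $1+|\log\varepsilon L|+\log(N+1)$ in absolute value. The Poincaré inequality gives the variance bound.

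Monotonicity is clear. Divide the box into $M^D$ equal cubes with $M=\lceil L\rceil$. Feasible weights have $F_p\le(D+1)L$. The argument for (2), with $\log x\le\sqrt x$, gives
$$W\le\Big(\sum_qN_q^2\Big)^{1/2}\{D(D+1)M^D\}^{1/2}.$$
Since $\mathbb EN_q^2\le2$, this bounds $c(\varepsilon)$ from above.

For a lower bound, give each point of $q$ the weight $L/(MN_q)$. A chain meets at most $(M/L)\,\mathrm{span}+D+1$ cubes, so (3) holds once $\varepsilon L\ge D+1$. Since $\mathbb E[N_q\log N_q]\le1$, we obtain $c(\varepsilon)\ge-1$. ∎

Define $c_D=\lim_{\varepsilon\downarrow0}c(\varepsilon)$.

### A.1 Proof of Theorem 1

Put
$$\Lambda_n(F)=\frac1n\sum_{\delta_i=1}\log\{n^{1/D}\Delta F(Z_i)\}+\frac1n\sum_{\delta_i=0}\log\{1-F(Z_i)\},$$
$$I(F)=J(F)+c_D\int\rho-\frac1D\int\rho\log\rho .$$
We prove a local upper bound and a matching lower bound, and then use compactness. The value of $c_2$ is derived in Section A.3.

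#### A.1.1 Upper bound

**Lemma 4.** *For every $F\in\mathcal F$ and every real $u>I(F)$, there is $\gamma>0$ such that whp $\Lambda_n(F')\le u$ for all $F'\in\mathcal F$ with $\|F'-F\|_1\le\gamma$.*

*Proof.* **Step 1: censored observations.** Fix $h>0$. If $\gamma$ is small, then $F'\ge(F')^h\ge F^h-h$ on $Q$, in the notation of Lemma 1. The censored part of $\Lambda_n(F')$ is therefore at most $\int\log(1+h-F^h)\,d\nu+o_p(1)$, uniformly in $F'$. As $h\to0$, the upper limit of this integral is at most $\int\log(1-F^-)\,d\nu$.

**Step 2: choice of boxes.** Fix small $\varepsilon,\eta,\theta>0$. Put
$$a_j(z)=\partial_jF(z)+\eta,\qquad g(z)=c(\varepsilon)+\frac1D\log\frac{\prod_ja_j(z)}{\rho(z)} .$$
The function $\rho g$ is integrable. Consider an interior point $z$ at which $\rho(z)>0$, $F$ is differentiable, and $\rho g$ has a Lebesgue point. Write $a=a(z)$. Let $B$ be the box centered at $z$ with sides $h/a_j$, and let $\rho_B=(1-h)\min_B\rho$.

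For all small $h$, the function $F$ is within $\varepsilon h/8$ of its tangent plane at $z$ on the doubled box, and
$$\rho_B|B|\ge\int_B\rho-\theta|B|,\qquad\rho_B|B|\Big\{c(\varepsilon)+\frac1D\log\frac{\prod_ja_j}{\rho_B}\Big\}\le\int_B\rho g+\theta|B|.\tag{4}$$
By Vitali covering, choose finitely many disjoint boxes of this kind such that $\rho$ and $\rho|g|$ have integrals at most $\theta$ outside their union.

By sandwiching, we can choose $\gamma$ so small that every $F'$ with $\|F'-F\|_1\le\gamma$ is within $\varepsilon h/4$ of the tangent plane on each chosen box. By (1), every chain of events in such a box satisfies
$$\sum_i\Delta F'(z^i)\le a^\top(z^l-z^1)+\varepsilon h.\tag{5}$$

**Step 3: events.** Whp the events in each $B$ contain a Poisson process $\Pi_B$ of intensity $n\rho_B$. Let $s=(n\rho_B/\prod_ja_j)^{1/D}$. The map $x\mapsto s(a_1x_1,\dots,a_Dx_D)$ sends $\Pi_B$ to a unit-rate process on a cube of side $L=sh$, and $L^D=n\rho_B|B|$. By (5), the weights $s\Delta F'$ satisfy (3). Hence
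$$\sum_{x\in\Pi_B}\log\{n^{1/D}\Delta F'(x)\}\le W(L,\varepsilon)+\frac{|\Pi_B|}{D}\log\frac{\prod_ja_j}{\rho_B}.$$
The right side does not depend on $F'$. By Lemma 3 and (4), it is at most $n\{\int_B\rho g+\theta|B|+o_p(1)\}$.

By (4), whp at most $3\theta n$ events belong to no $\Pi_B$, and Lemma 2 bounds their contribution. The event part of $\Lambda_n(F')$ is therefore at most
$$\int\rho g+2\theta+K\sqrt{3\theta}+o_p(1),$$
uniformly in $F'$. As $\varepsilon,\eta\downarrow0$, the integral $\int\rho g$ decreases to the event part of $I(F)$, which may be $-\infty$. Choosing $\varepsilon,\eta$ and then $\theta$ small, and adding Step 1, proves the lemma. ∎

#### A.1.2 Lower bound

**Lemma 5.** *Let $k=\infty$ or $k/n^{1/D}\to\infty$. If $H\in\mathcal H$ and $u<I(H)$, then whp $\max_{\mathcal F_k}\Lambda_n>u$.*

*Proof.* **Step 1: weights.** Fix a small $\varepsilon>0$. Since $c(\varepsilon)\ge c_D$, we can fix $L$ with $L^{-D}\mathbb EW(L,\varepsilon)\ge c_D-\varepsilon$. Divide $Q$ into cubes $B$ of side $h$, and put
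$$\rho_B=(1-h)\min_B\rho,\qquad a_{B,j}=\min_B\partial_jH.$$
Whp the events contain a Poisson process with intensity $n\rho_B$ on each $B$.

When $\rho_B>0$, rescale $B$ as in Lemma 4, using $a_B$ and $s_B=(n\rho_B/\prod_ja_{B,j})^{1/D}$. Cover the image by a grid of cubes of side $L$, and call the complete cubes *tiles*. There are $(1+o(1))\,n\rho_B|B|/L^D$ tiles, and they carry independent unit-rate processes.

Call a tile *good* if, in each original score coordinate, its Poisson points are more than $1/k$ from one another and from the ends of the tile. Tile sides have order $n^{-1/D}$ in the original coordinates, so a tile is good with probability tending to one. In each good tile, take the optimal weights for $W(L,\varepsilon)$ and divide them by $s_B$. Round these points, and let $F_p$ be their last-passage function.

**Step 2: chains.** Rounding keeps each weighted point in its tile and preserves the order within the tile. It changes rescaled spans by $o(1)$. So (3) holds in each good tile for the rounded points, with $2\varepsilon L$ in place of $\varepsilon L$.

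Consider a chain $z^1,\dots,z^l$ of rounded points in $B$. Its rescaled span is $\sigma=s_Ba_B^\top(z^l-z^1)$. It visits at most $\sigma/L+D+1$ tiles, in consecutive stretches whose spans add up to at most $\sigma$. Its weight is therefore at most
$$\frac{\sigma+2\varepsilon L(\sigma/L+D+1)}{s_B}\le(1+2\varepsilon)\{H(z^l)-H(z^1)\}+o(1).$$
An arbitrary chain visits at most $D/h$ of the cubes $B$, again in consecutive stretches. Summing over them gives $F_p\le(1+2\varepsilon)H+o(1)$ uniformly on $Q$.

**Step 3: the competitor.** With $F^\flat$ from Lemma 2, put
$$F'=\frac{1-\varepsilon}{1+2\varepsilon}F_p+\varepsilon F^\flat .$$
For large $n$ we have $F'\in\mathcal F_k$ and $1-F'\ge(1-\varepsilon)(1-H)$. Let $\theta_h=h+\int\rho-\sum_B\rho_B|B|$. Whp at most $\theta_hn$ events received no weight, and at these $\Delta F'\ge\varepsilon\Delta F^\flat$. The law of large numbers over the tiles and Lemma 2 give
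$$\begin{aligned}\Lambda_n(F')\ge{}&\sum_B\rho_B|B|\Big\{c_D-\varepsilon+\frac1D\log\frac{\prod_ja_{B,j}}{\rho_B}\Big\}+\int\log(1-H)\,d\nu\\&+\log\frac{1-\varepsilon}{1+2\varepsilon}-\theta_h\log\frac1\varepsilon-K\sqrt{\theta_h}-o_p(1).\end{aligned}$$
As $h\to0$, $\theta_h$ tends to $0$ and the Riemann sum converges. Letting $\varepsilon\to0$ afterwards, the deterministic part of the bound tends to $I(H)$. ∎

#### A.1.3 Conclusion

Let $I^*=\sup_{\mathcal F}I$. It is finite, because $\int\partial_jF\le1$ for every $F$ and $I$ is finite on $\mathcal H$. By Lemmas 1 and 5, whp $\max_{\mathcal F_k}\Lambda_n>u$ for each $u<I^*$.

Let $\mathcal K\subset\mathcal F$ be closed and contain no maximizer. For each $F\in\mathcal K$, apply Lemma 4 with some $u_F\in(I(F),I^*)$. Finitely many of the resulting neighborhoods cover $\mathcal K$. Hence whp $\sup_{\mathcal K}\Lambda_n\le u$ for some $u<I^*$, and so $\widehat F_{n,k}\notin\mathcal K$.

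If there were no maximizer, the choice $\mathcal K=\mathcal F$ would give a contradiction. Taking $\mathcal K=\{F:\operatorname{dist}(F,\mathcal F^*)\ge\gamma\}$ proves convergence. Covering all of $\mathcal F$ with $u_F=I^*+\gamma$ shows that $\max_{\mathcal F_k}\Lambda_n\to I^*$ in probability.

Finally, $J$ is concave. If $\nu$ has a positive density, its censored term is strictly concave on almost-everywhere classes, which gives uniqueness. ∎

### A.2 Proof of Theorem 2

**Part (a).** Write $z=(r_1,y)$ with $y\in[0,1]^d$, and let $\bar F\in\mathcal F^*$. Since $J(\bar F)$ is finite, all $\partial_j\bar F$ are positive almost everywhere. For $0<w\le\frac12$, define
$$\chi(r_1)=\min\Big\{1,\max\Big(\frac12,\frac{r_1}{2w}\Big)\Big\},\qquad F=\chi\bar F\in\mathcal F .$$
Passing from $\bar F$ to $F$ does not lower the censored term and changes nothing where $r_1\ge2w$. Where $r_1<2w$, we have $\partial_jF\ge\frac12\partial_j\bar F$ for all $j$. Where $w<r_1<2w$, we have the stronger bound $\partial_1F\ge\frac12\{\partial_1\bar F+\bar F(w,y)/w\}$. Optimality of $\bar F$ therefore gives
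$$0\ge J(F)-J(\bar F)\ge-2wb_1\log2+\frac{b_0}D\int\!\!\int_w^{2w}\log\Big\{1+\frac{\bar F(w,y)}{w\,\partial_1\bar F(r_1,y)}\Big\}\,dr_1\,dy .$$

The map $x\mapsto\log(1+v/x)$ is convex and decreasing, and $\int_w^{2w}\partial_1\bar F\,dr_1\le\bar F(2w,y)-\bar F(w,y)$. Put $\vartheta_w(y)=\bar F(w,y)/\bar F(2w,y)$. Jensen's inequality in $r_1$ yields
$$\int\log\frac1{1-\vartheta_w(y)}\,dy\le A:=\frac{2Db_1\log2}{b_0}.$$
By Jensen's inequality again, the average of $\vartheta_w$ over $[1-\varepsilon,1]^d$ is at most $1-\alpha$, where $\alpha=\exp(-A/\varepsilon^d)$. So the average of $\log\vartheta_w$ over this cube is at most $-\alpha$.

For $y\in[\varepsilon,1-\varepsilon]^d$ and almost every $y'\in[1-\varepsilon,1]^d$,
$$\bar F(2^{-l},y)\le\bar F(2^{-l},y')\le\prod_{i=1}^l\vartheta_{2^{-i}}(y').$$
Taking logarithms and averaging over $y'$ gives $\bar F(2^{-l},y)\le e^{-\alpha l}\le2^{-\alpha l}$. Monotonicity in $r_1$ proves the first bound.

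For the second, define $F$ by $1-F=\chi(1-r_1)\,(1-\bar F)$ and reflect all coordinates in the argument above. The censored term now also loses at most $\log2$ per unit of mass in the layer $\{r_1>1-2w\}$. Events and censored observations in this layer have total probability at most $2wb_1$, so the same constant $A$ applies.

**Part (b).** For almost every $r$ and all $t'\in(0,1)$,
$$F_0(r,t')\ge\frac1{b_1}\int_0^{t'}\rho(r,v)\,dv\ge\frac{b_0t'}{b_1}.$$
Put $\gamma=b_0t/(2b_1)$. Take $\alpha$ from (a) with $\varepsilon=\min\{\frac14,t,\frac{1-t}2\}$, and choose $w$ with $(4w)^\alpha\le\gamma/2$.

For $r\in E_0=[0,w]\times[0,\frac12]^{d-1}$, the value $\widehat F_{n,k}(r,t)$ is at most the average of $\widehat F_{n,k}$ over
$$[w,2w]\times[\tfrac12,\tfrac34]^{d-1}\times[t,\tfrac{1+t}2].$$
By (a) and Theorem 1, this average is at most $\gamma$ whp. Then $E=\{r:\widehat F_{n,k}(r,t)\le\gamma\}$ contains $E_0$. The event $\{R\in E\}$ is determined by the forecast, so for a new observation
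$$\mathrm{CE}_t(\widehat F_{n,k})\ge\mathbb P(T\le t,R\in E)-\gamma\,\mathbb P(R\in E)\ge(b_0t-\gamma b_1)|E|\ge\tfrac12b_0t\,|E_0| .$$
Also $F_0-\widehat F_{n,k}\ge\gamma/2$ almost everywhere on $E_0\times[3t/4,t]$, which gives the $L^1$ bound. ∎

### A.3 Proof of Theorem 3

Choose $\sigma^2$ larger than every eigenvalue of $\Sigma$, and use the coordinates $z_j=\Phi(u_j/\sigma)$. The density of $Z$ is then proportional to $\exp\{-\frac12u^\top(\Sigma^{-1}-\sigma^{-2}\mathrm{Id})u\}$, which extends continuously by $0$ to the boundary of $Q$. Thus Theorem 1 applies with $\nu=0$. In the coordinates $u$, and up to a finite constant, $J(F)=D^{-1}\sum_j\mathbb E\log\partial_jF(U)$.

The vector $a$ exists and is unique. Indeed, its equations are the stationarity conditions of $\frac12a^\top\Sigma a-D^{-1}\sum_j\log a_j$, which is strictly convex and coercive on the positive orthant.

Put $v=\Sigma a$, so that $v_j=1/(Da_j)>0$ and $a^\top v=1$. Then $V=a^\top U$ is standard normal and independent of $U^\perp=U-Vv$. The function $\bar F(u)=\Phi(a^\top u)$ has $\partial_j\bar F(U)=a_j\varphi(V)$. For any $F\in\mathcal F$, the inequality $\log x\le x-1$ gives
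$$J(F)-J(\bar F)\le\mathbb E\,\frac{v^\top\nabla F(U)}{\varphi(V)}-1=\mathbb E\int\frac d{dx}F(xv+U^\perp)\,dx-1\le0 .$$
The last step holds because $F$ is nondecreasing along $v$ and takes values in $[0,1]$.

Equality forces $\nabla F=\nabla\bar F$ almost everywhere. Along almost every line, $x\mapsto F(xv+U^\perp)$ is then a nondecreasing $[0,1]$-valued function with derivative $\varphi$ almost everywhere, so it equals $\Phi$. Hence $\bar F$ is the unique maximizer, and sandwiching gives local uniformity. ∎

**The constant $c_2$.** Take uncensored uniform data on $[0,1]^2$. By the argument just given, the maximizer is $\Phi\big((\Phi^{-1}(r)+\Phi^{-1}(t))/\sqrt2\big)$, and direct calculation gives $\max J=-\frac12\log2$.

Let $\Gamma_n$ be the graph joining comparable points. It is perfect, and its cliques are the chains. For a perfect graph, the nonnegative weights with all clique sums at most $1$ form the convex hull of the indicators of independent sets [26]. The minimum of $-n^{-1}\sum_i\log p_i$ over that hull is the graph entropy $\mathrm{Ent}(\Gamma_n)$. Theorem 1 therefore gives
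$$\tfrac12\log n-\mathrm{Ent}(\Gamma_n)\xrightarrow{p}c_2-\tfrac12\log2 .$$
The complement $\Gamma_n^c$ has the same law as $\Gamma_n$, by reflecting one axis. Perfect graphs satisfy $\mathrm{Ent}(\Gamma_n)+\mathrm{Ent}(\Gamma_n^c)=\log n$ [16]. Adding the two limits gives $c_2=\frac12\log2$. ∎

### A.4 Proof of Theorem 4

Let $m=n/k^d$, and write $p_R$ for the density of $R$. Under A1 and A2,
$$\rho(r,t)=p_R(r)\,\mathbb P(C>t\mid r)\,\partial_tF_0(r,t)\ \text{ a.e.},\qquad\nu(dr,dt)=p_R(r)\{1-F_0(r,t)\}\,\mathbb P(C\in dt\mid r)\,dr .$$
Thus $f_-:=\min\partial_tF_0\ge b_0/b_1>0$. Let $f_+$ bound all partial derivatives of $F_0$. Both directions of the proof use the following construction.

**Lemma 6 (Staircases).** *Let $H$ be a fixed continuously differentiable function on $Q$ with positive partial derivatives. Let*
$$\tau=1\Big/\Big\lceil k\,\frac{\max\partial_tH}{\min_{j\le d}\min\partial_jH}\Big\rceil,$$
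*and suppose $b_0m\tau\ge1$. There is a function $H_n$, nondecreasing, right-continuous in $t$ and constant in $r$ on strata, such that $H_n\to H$ uniformly and every event satisfies*
$$\log\{m\Delta H_n(Z_i)\}\ge\log\frac{\partial_tH}{\rho}(Z_i)-\xi_i-o(1).$$
*Here the $o(1)$ is uniform, $\xi_i\ge0$, and $\mathbb E[\xi_i\mid Z_i,\delta_i=1]\le2(b_0m\tau)^{-1/2}$.*

*Proof.* On the stratum with lower corner $\tilde r$, set $H_n=H(\tilde r,l\tau)$ at each time $l\tau$. A *cell* is a stratum times an interval $(l\tau,(l+1)\tau]$. Divide the increment over each cell equally among its events. If it has none, place the increment at the right endpoint. By the choice of $\tau$, the increment over a cell is at most the gap between neighboring strata. Hence $H_n$ is nondecreasing in $r$.

An event in a cell $q$ with $N_q$ events has $m\Delta H_n(Z_i)=(1+o(1))\,m\tau\,\partial_tH(Z_i)/N_q$. The mean count is $\mu_q=n\int_q\rho=(1+o(1))\,m\tau\rho(Z_i)$, and $\mu_q\ge b_0m\tau$. Take $\xi_i=(N_q/\mu_q-1)^+$. Given the event, $N_q-1$ is binomial with mean and variance at most $\mu_q$. So the conditional mean of $\xi_i$ is at most $\mu_q^{-1}+\mu_q^{-1/2}$. ∎

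#### A.4.1 Sufficiency

Suppose $k/n^{1/D}\to0$. Define $\Lambda_n^0$ like $\Lambda_n$, with $m$ in place of $n^{1/D}$, and put $I_0=J_0-\int\rho\log\rho$.

**Step 1: $F_0$ is the unique maximizer of $J_0$.** The value $J_0(F_0)$ is finite. The inequality $\log x\le x-1$ gives
$$J_0(F)-J_0(F_0)\le\int p_R(r)\Big[\int_0^1\mathbb P(C>t\mid r)\,\partial_tF\,dt+\int\{1-F(r,t-)\}\,\mathbb P(C\in dt\mid r)\Big]dr-1 .$$
If $\partial_tF\,dt$ were replaced by $F(r,dt)$, the bracket would equal $1$. So the right side is at most $0$. By S2, $\mathbb P(C>t\mid r)>0$ for $t<1$. Equality therefore requires $\partial_tF=\partial_tF_0$ almost everywhere, and that $F(r,\cdot)$ have no singular mass on $[0,1)$ for almost every $r$. Hence $F=F_0$ almost everywhere.

**Step 2: upper bound.** We show that Lemma 4 holds for $\Lambda_n^0$ and $I_0$, with $F'$ restricted to $\mathcal F_k$. The censored part is unchanged.

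The jumps of $F'$ in one stratum sum to at most $1$, so $\sum_{\text{events}}m\Delta F'(Z_i)\le n$. By $\log^+x\le\sqrt x$ and Cauchy–Schwarz, any $\theta n$ events contribute at most $\sqrt\theta$ to $\Lambda_n^0(F')$.

Now take a small cube $B$ of side $h$, centered at a differentiability point $z$ of $F$. For $\gamma$ small, $F'$ is within $\varepsilon h/4$ of the tangent plane on $B$. At most $(hk+2)^d$ strata meet $B$, and in each the jumps inside $B$ sum to at most $h\{\partial_tF(z)+\varepsilon\}$. If $B$ contains $N_B$ events, Jensen's inequality bounds their contribution by
$$\frac{N_B}n\log\frac{m(hk+2)^dh\{\partial_tF(z)+\varepsilon\}}{N_B}\ \xrightarrow{p}\ \Big(\int_B\rho\Big)\log\frac{\{\partial_tF(z)+\varepsilon\}|B|}{\int_B\rho}.$$
The Vitali argument of Lemma 4, with $g=\log\{(\partial_tF+\varepsilon)/\rho\}$, now gives the claim as $\varepsilon\to0$.

**Step 3: lower bound and conclusion.** For $H\in\mathcal H$, Lemma 6 gives $H_n\in\mathcal F_k$, and $m\tau\asymp n/k^D\to\infty$. Hence $\Lambda_n^0(H_n)\ge I_0(H)-o_p(1)$. Lemma 1 and the compactness argument of Section A.1.3 show that $\widehat F_{n,k}\to F_0$ in $L^1$. Sandwiching gives local uniformity.

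#### A.4.2 Necessity

Suppose $k/n^{1/D}\not\to0$, and pass to a subsequence along which $k/n^{1/D}\to\kappa\in(0,\infty]$. If $\kappa=\infty$, Theorem 2 applies. Assume then that $\kappa<\infty$, so that $m/k\to\kappa^{-D}$, and suppose that $\widehat F=\widehat F_{n,k}$ is consistent. We construct a curve with larger likelihood.

For small $s,w>0$, let
$$B=[sw,w]^d\times[3s/f_-,\,1-s].$$
Take $s\le\frac12$ small enough that $|B|\ge w^d/2$. By sandwiching, $\widehat F\to F_0$ uniformly near $B$, in probability.

**Step 1: the ordering constraint costs a fixed amount per event.** We show that there is $\zeta>0$, independent of $s$ and $w$, such that
$$\sum_{\mathcal A}\log\{m\Delta\widehat F(Z_i)\}\le\sum_{\mathcal A}\log\frac{\partial_tF_0}{\rho}(Z_i)-\zeta n|B|+o_p(n),\tag{6}$$
where $\mathcal A$ consists of all but $o_p(n)$ of the events in $B$.

Fill $B$, up to vanishing volume, with disjoint *double cells*. Each is a pair of strata adjacent in the $r_1$ direction, times a time interval of length $\lambda/m$, with $\lambda$ a constant chosen below. There are $(1+o(1))\,n|B|/(2\lambda)$ of them. Let $\mathcal A$ be the set of events they contain.

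For a double cell $q$, let $u_q$ be the value of $\partial_tF_0/(m\rho)$ at one of its corners. Measure mass in units of $u_q$, and define:

- $x_i$, the jump of $\widehat F$ at an event $Z_i\in q$;
- $\omega_q\ge0$, the remaining increase of the two curves over the time interval;
- $g_q\ge0$, the gap between the two curves at the start of the interval.

Since $\rho/\partial_tF_0$ is continuous and $\widehat F\to F_0$ uniformly near $B$,
$$\sum_q\Big(\omega_q+\sum_{i\in q}x_i\Big)=n\int_B\rho+o_p(n)=|\mathcal A|+o_p(n).\tag{7}$$

Along a row in the $r_1$ direction there are $(1+o(1))(1-s)wk/2$ double cells. Their unscaled gaps sum to at most $f_+w+o_p(1)$, uniformly over rows. Also $u_q\ge f_-/(mb)$, and $m/k$ is bounded. So whp the average of $g_q$ is at most a constant $A_0$ that does not depend on $s$, $w$ or $\lambda$. At most one tenth of the double cells then have $g_q>10A_0$.

Let $N_q^-$ and $N_q^+$ count the events in the lower-risk and higher-risk halves of $q$. They are asymptotically independent Poisson variables with a common mean in $[b_0\lambda,b\lambda]$. By the central limit theorem, we can fix $\lambda$ so large that, for large $n$, each $q$ satisfies
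$$N_q^--N_q^+\ge10A_0+1,\qquad N_q^-+N_q^+\le4b\lambda\tag{8}$$
with probability at least $\frac13$. Changing one observation affects at most two double cells, so the number satisfying (8) has variance $O(n)$ by the Efron–Stein inequality. Hence whp at least one eighth of the double cells satisfy both (8) and $g_q\le10A_0$.

In such a double cell, the two curves are still ordered at the end of the interval. Therefore
$$\sum_{\text{lower half}}x_i\le g_q+\sum_{\text{upper half}}x_i+\omega_q,\qquad\text{and so}\qquad\omega_q+\sum_{i\in q}|x_i-1|\ge1 .$$
The last sum has at most $4b\lambda$ terms. It follows that
$$e_q:=\omega_q+\sum_{i\in q}(x_i-1-\log x_i)$$
is at least a positive constant depending only on $b\lambda$. In every other double cell $e_q\ge0$. By (7), $\sum_{\mathcal A}\log x_i=-\sum_qe_q+o_p(n)$, which proves (6).

**Step 2: spreading the lowest-risk curves avoids this cost.** Let $\mathcal C$ be the union of the strata with lower corner in $[0,w)^d$, times $[0,1]$. Put
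$$H(r,t)=F_0(0,t)-2s+\frac{s}{dw}\sum_{j\le d}r_j .$$
On $B$ we have $s\le H\le F_0-s$. Let $H_n$ be the staircase from Lemma 6. Here $m\tau$ is at least a constant times $s/w$, so the lemma applies when $w/s$ is small. For $\eta\in(0,\frac12)$, define
$$\widetilde F=\eta\widehat F+(1-\eta)\min\{\widehat F,\max(H_n,0)\}\ \text{ on }\mathcal C,\qquad\widetilde F=\widehat F\ \text{ elsewhere}.$$
The set $\mathcal C$ is closed under lowering the score, and $\widetilde F\le\widehat F$. Hence $\widetilde F\in\mathcal F_k$, and no censored term of the likelihood decreases.

Whp $0<H_n<\widehat F$ near $B$, so $\Delta\widetilde F\ge(1-\eta)\Delta H_n$ at the events in $\mathcal A$. The other events in $\mathcal C$ number $O(snw^d)$ whp, and at these $\Delta\widetilde F\ge\eta\Delta\widehat F$. Let
$$\Omega(w)=\max_{[0,w]^d\times[0,1]}\big|\log\partial_tF_0(r,t)-\log\partial_tF_0(0,t)\big|,$$
which tends to $0$ with $w$. Combine (6) with Lemma 6, and apply Markov's inequality to the sum of the $\xi_i$ over the events in $B$. With probability at least $\frac12-o(1)$,
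$$\frac{\ell_n(\widetilde F)-\ell_n(\widehat F)}{n|B|}\ge\zeta-K'\Big\{\eta+s\log\frac1\eta+\sqrt{w/s}+\Omega(w)\Big\}-o(1),$$
where $K'$ does not depend on $\eta$, $s$ or $w$.

Choose $\eta$, then $s$, then $w$ small. The right side is then positive for large $n$, which contradicts the optimality of $\widehat F$. ∎
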